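\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{open}{Open problem}
\def\R{\mathbb{R}}
\def\E{\mathbf{E}}
\def\X{\mathcal{X}}
\def\eps{\epsilon}
\def\vol{\mathrm{vol}}
\def\vr{\mathrm{vr}}
\def\tr{\mathrm{tr}}
\def\tJ{\mathrm{tJ}}
\def\dist{\mathrm{dist}}
\def\inner#1#2{\langle #1,#2\rangle}

\title{Uniqueness versus robustness of centroids: Sharp bias bounds for arbitrary divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divergences are often designed in the hope that their centroids will be unique and will resist outliers. We prove that in high dimension no divergence meets both goals. If every finite weighted point set has exactly one centroid, then a fraction $\eps$ of outliers can put the centroid of a $d$-dimensional Gaussian with identity covariance at distance $\Omega(\eps\sqrt{d/\log d})$ from its mean. The best estimators have error $O(\eps)$. We assume no convexity, differentiability, invariance or consistency. The order $\sqrt{d/\log d}$ is exact for every fixed $\eps<1/2$: a smoothed maximum norm attains it, and thereby beats the geometric median. We then allow a smooth loss to fit nuisance parameters as well. With $m$ parameters in all, the error is $\Omega(\eps d^{3/2}/(m\log m))$, by a fixed-point version of Gromov's waist inequality. Finally, we answer the two open problems of Nielsen and Nock on total Jensen centroids.
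\end{abstract}

\section{Introduction: Designing divergences with unique and robust centroids}

A divergence $D(p:x)\geq 0$ is the cost of representing a data point $p$ by a center $x$. A {\em centroid} of a probability distribution $P$ is a minimizer of $x\mapsto\int D(p:x)\,dP(p)$. When $P$ has finite support, we speak of the centroid of a weighted point set. One would like the centroid to be {\em unique}, so that it is a well-defined and continuous summary of the data. One would also like it to be {\em robust}, so that a few outliers cannot move it far. We determine how much robustness is compatible with uniqueness.

\subsection{Jensen and total Jensen centroids}

A strictly convex generator $F$ induces the symmetric Jensen divergence and its total version~\cite{NN}:
\begin{equation}
J(p:x)=2F(p)+2F(x)-4F\Big(\frac{p+x}{2}\Big),\qquad
\tJ(p:x)=\frac{J(p:x)}{\sqrt{1+s^2}},
\end{equation}
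where $s=(F(p)-F(x))/|p-x|$ is the chord slope and $|\cdot|$ is the Euclidean norm. Nielsen and Nock introduced $\tJ$, following the total Bregman divergences~\cite{Vemuri}, in order to obtain robustness from the design of the divergence alone. They asked whether (total) Jensen centroids are always unique, and whether total Jensen centroids always have a bounded influence function.

Both answers are negative (Appendix~\ref{app:jensen}). Counterexamples do not settle the design question, however: another generator, another normalizing factor, or an unrelated construction might succeed. We therefore consider all divergences at once.

\subsection{Maximum bias: Definition and known bounds}

Let $\gamma_\theta=N(\theta,I_d)$ with $d\geq2$, and let $Z\sim\gamma_0$. In Huber's model~\cite{Huber}, the data follow $(1-\eps)\gamma_\theta+\eps Q$, where $Q$ is an arbitrary distribution of outliers. The {\em maximum bias} of $D$ is
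\begin{equation}
b_\eps(D)=\sup\big\{|x-\theta| \ :\ x \text{ is a centroid of } (1-\eps)\gamma_\theta+\eps Q\big\}.
\end{equation}
The supremum is over all $\theta$ and all $Q$ for which the average loss is finite. We write $\eps'=\eps/(1-\eps)$, and $c,C$ denote positive absolute constants.

For small $\eps$, Tukey's median has bias $O(\eps)$ in every dimension~\cite{ChenTyler}, and polynomial-time algorithms come within logarithmic factors of this~\cite{DKK,LRV}. These estimators are not defined as centroids. The geometric median, which is the centroid for $D(p:x)=|p-x|$, has bias of order $\eps\sqrt d$~\cite{DKK,LRV}.

Earlier lower bounds for classes of estimators use structural assumptions. Maronna~\cite{Maronna} showed that monotone affine equivariant $M$-estimators of location and scatter have breakdown point $O(1/d)$. He and Simpson~\cite{HeSimpson} showed that locally linear Fisher-consistent estimators cannot be bias minimax in higher dimensions. Prasad, Balakrishnan and Ravikumar~\cite{PBR} obtained the bound $\eps\sqrt d$, in the limit $\eps\to0$, for twice differentiable convex functions of $|p-x|$. The last two works are the closest to ours. A first-order calculation does not determine the bias at a fixed $\eps$. Indeed, the order $\sqrt d$ turns out to be false there, even for smooth convex divergences.

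\subsection{Outline of the paper}

Our main result is that, for every fixed $\eps\in(0,1/2)$ and $d\to\infty$,
\begin{equation}\label{eq:main}
\inf\{b_\eps(D)\ :\ D \text{ has unique centroids}\}=\Theta\left(\sqrt{\frac{d}{\log d}}\right).
\end{equation}
Section~\ref{sec:lower} gives the precise assumptions and proves the lower bound. Section~\ref{sec:upper} constructs a divergence that attains it. Section~\ref{sec:nuisance} shows that, for smooth nondegenerate losses, the exponent $1/2$ survives the addition of $d^{1+o(1)}$ nuisance parameters. Section~\ref{sec:concl} concludes.

The logarithmic factors in our lower bounds come from two recent preprints in convex geometry~\cite{PP,Bizeul}, whose results are stated where they are used. With classical results only, the lower bound in Eq.~\ref{eq:main} is $\sqrt d/\log d$.

\section{Unique centroids: A lower bound on the bias\label{sec:lower}}

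\subsection{The centroid map}

Let the centers range over a closed set $\X\subseteq\R^d$, and let $D:\R^d\times\X\to[0,\infty)$. We make the following assumption, denoted U:
\begin{itemize}
\item For all $p$ and $t$, the set $\{x\in\X: D(p:x)\leq t\}$ is compact.
\item Every finite weighted point set has exactly one centroid.
\end{itemize}
The average loss may have any number of other local minima. We do not even require $D(p:p)=0$.

Fix a finite set $S=\{p_1,\dots,p_N\}$, and let $\Delta$ be the simplex of weight vectors on $S$. For $w\in\Delta$, let $T(w)$ be the minimizer of $L(x;w)=\sum_j w_jD(p_j:x)$. The sets $T^{-1}(x)$ are the {\em fibers} of $T$.

\begin{lemma}\label{lem:map}
Under assumption U, the map $T$ is continuous and its fibers are convex.
\end{lemma}

\begin{proof}
A point that minimizes $L(\cdot;w)$ and $L(\cdot;w')$ minimizes their convex combinations. (This is Osband's observation, see~\cite{FK}.) Now let $w^n\to w$ and $x_n=T(w^n)$, and take any $y\in\X$. Some entry of $w^n$ is at least $1/N$, so $x_n$ lies in the compact set
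$\bigcup_j\{x: D(p_j:x)\leq N\max_iD(p_i:y)\}$.
The functions $D(p_j:\cdot)$ are nonnegative and lower semicontinuous. Hence every limit point $x$ of $(x_n)$ satisfies $L(x;w)\leq L(y;w)$. As $y$ is arbitrary, $x=T(w)$.
\end{proof}

We first treat data stored with finite precision. A {\em rounding} is a measurable map $q:\R^d\to\Delta$, where $q(p)$ is the law of the value stored for $p$. Rounding to the nearest point of a very fine grid $S$ is an example. A rounded Gaussian has the weight vector
\begin{equation}
w(\theta)=\E\,q(\theta+Z).
\end{equation}

\subsection{Uniqueness forces an estimating equation}

For a smooth nondegenerate loss, $T(w)=x$ imposes $d$ independent linear equations on $w$. Such equations are called identification functions in the literature on elicitation. Their existence is known for real-valued continuous statistics under mild conditions~\cite{Steinwart}, and is usually assumed for vector-valued ones~\cite{FK}. We need them at a single point $x$, and topology provides one.

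\begin{lemma}\label{lem:thin}
Let $T:\Delta\to\R^d$ be continuous with convex fibers, and suppose that $T(\Delta)$ contains an open ball $B$. Then there are $x\in B$ and a surjective affine map $\psi:\mathrm{aff}(\Delta)\to\R^d$ that vanishes on $T^{-1}(x)$.
\end{lemma}

\begin{proof}
Identify $\mathrm{aff}(\Delta)$ with $\R^n$. It suffices to find a fiber over $B$ of codimension at least $d$. Suppose that there is none.

Consider a fiber of codimension $j\leq d-1$. The projection onto some $n-j$ coordinates is injective on its affine hull. The fiber is convex, so its image has an interior point, and therefore a rational point. Thus the fiber meets a flat $H$ of dimension at most $d-1$ obtained by giving rational values to some coordinates. There are countably many such flats, and the compact sets $T(H\cap\Delta)$ cover $B$. By Baire's theorem, one of them contains a ball, and hence a $(d-1)$-sphere $\mathbb S$. Fix this $H$, and write $\bar x$ for the antipode of $x\in\mathbb S$.

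For $\delta>0$, take a finite partition of unity $(\chi_a)$ on $\mathbb S$, with $\chi_a$ supported within distance $\delta$ of a point $x_a\in\mathbb S$. Choose $s_a\in H\cap\Delta$ with $T(s_a)=x_a$. The map $f_\delta=\sum_a\chi_as_a$ sends $\mathbb S$ continuously into $H$. By the Borsuk--Ulam theorem, $f_\delta(x_\delta)=f_\delta(\bar x_\delta)$ for some $x_\delta$. Along a sequence $\delta\to0$, we may assume that $x_\delta\to x$ and $f_\delta(x_\delta)\to w$.

Let $\eta>0$. By compactness, every $s\in\Delta$ with $T(s)$ close enough to $x$ lies in the $\eta$-neighborhood of $T^{-1}(x)$. This neighborhood is convex, so it eventually contains $f_\delta(x_\delta)$. As $\eta$ is arbitrary, $T(w)=x$. The same argument at the antipode gives $T(w)=\bar x$, a contradiction.
\end{proof}

\subsection{A volume comparison}

For a convex body $K\subset\R^d$, let $h_K(z)=\max_{k\in K}\inner kz$. Let $\vr(K)$ be the radius of the ball with the same volume as $K$. Let $U_d$ be the least constant such that, for every $K$,
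\begin{equation}\label{eq:urysohn}
\inf_{|\det M|=1}\E\,h_{MK}(Z)\leq U_d\sqrt d\ \vr(K).
\end{equation}
The reverse Urysohn inequality of Figiel, Tomczak-Jaegermann and Pisier gives $U_d\leq C\log d$ (see~\cite[Chapter~6]{AGM}). Paouris and Pathak~\cite{PP} proved the optimal bound $U_d\leq C\sqrt{\log d}$.

\begin{lemma}\label{lem:jac}
Let $\phi:\R^d\to K$ be measurable, and let $\mu(\theta)=\E\,\phi(\theta+Z)$. Then $\mu$ is smooth, and for every $\theta$,
$$|\det\nabla\mu(\theta)|^{1/d}\leq U_d\,\vr(K)/\sqrt d.$$
\end{lemma}

\begin{proof}
Differentiating the Gaussian density gives $A:=\nabla\mu(\theta)=\E[\phi(\theta+Z)Z^\top]$. Given $M$ with $|\det M|=1$, choose an orthogonal matrix $O$ such that $OMA$ is symmetric positive semidefinite. By the inequality of arithmetic and geometric means,
$$d\,|\det A|^{1/d}\leq\tr(OMA)=\E\inner{M\phi(\theta+Z)}{O^\top Z}\leq\E\,h_{MK}(Z).$$
Now apply Eq.~\ref{eq:urysohn}.
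\end{proof}

\begin{theorem}\label{th:lower}
Let $T:\Delta\to\R^d$ be continuous with convex fibers. Let $q$ be any rounding, $0<\eps<1$, and $0<r<\eps'\sqrt d/U_d$. Then there are $\theta$ with $|\theta|\leq2r$ and $u\in\Delta$ such that
\begin{equation}
\big|T\big((1-\eps)w(\theta)+\eps u\big)-\theta\big|>r.
\end{equation}
\end{theorem}

\begin{proof}
Write $t(\theta,u)=T((1-\eps)w(\theta)+\eps u)$. Suppose that $|t(\theta,u)-\theta|\leq r$ for all $|\theta|\leq2r$ and all $u$.

For $|x|<r$ and $u\in\Delta$, the continuous map $\theta\mapsto x+\theta-t(\theta,u)$ sends the closed ball $B(x,r)$ into itself. By Brouwer's theorem,
\begin{equation}\label{eq:brouwer}
t(\theta,u)=x\quad\text{for some }\theta\in B(x,r).
\end{equation}
In particular, $T(\Delta)$ contains $\{|x|<r\}$. Take $x$ in this ball and $\psi$ from Lemma~\ref{lem:thin}. Since $\psi$ is surjective, $K=\psi(\Delta)$ is a convex body. Put
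$$\mu(\theta)=\psi(w(\theta))=\E\,\psi(q(\theta+Z)).$$
Eq.~\ref{eq:brouwer} implies $(1-\eps)\mu(\theta)+\eps\psi(u)=0$. Letting $u$ range over $\Delta$, we get
\begin{equation}
-\eps'K\subseteq\mu(B(x,r)).
\end{equation}
The area formula and Lemma~\ref{lem:jac} now give
$$\eps'^{\,d}\,\vol(K)\leq\int_{B(x,r)}|\det\nabla\mu|\leq\Big(\frac{rU_d}{\sqrt d}\Big)^d\vol(K).$$
This contradicts the choice of $r$.
\end{proof}

By Lemma~\ref{lem:map}, the theorem applies to every divergence satisfying U. Since $T$ is continuous, the centroid of an i.i.d.\ sample from the contaminated distribution converges almost surely to the biased value.

To speak of unrounded Gaussians, we call $D$ {\em integrable} if it is measurable in $p$, continuous in $x$, and $\E\sup_{x\in\X_0}D(\theta+Z:x)<\infty$ for every $\theta$ and every compact $\X_0\subseteq\X$.

\begin{corollary}\label{cor:exact}
Every integrable divergence satisfying U has
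$$b_\eps(D)\geq\eps'\sqrt d/U_d\geq c\,\eps\sqrt{d/\log d}.$$
\end{corollary}

The limiting argument is given in Appendix~\ref{app:exact}.

\begin{remark}
Uniqueness cannot be dropped from the finite-precision bound. Let $\eps$ be small and fix a radius $R$. Nets of directions and thresholds give halfspaces $H_1,\dots,H_n$ with
$$\max_j|\gamma_\theta(H_j)-\gamma_{\theta'}(H_j)|\geq c\min(1,|\theta-\theta'|)\quad\text{for }|\theta|,|\theta'|\leq R.$$
For each $a\in(\eps\mathbb Z\cap[0,1])^n$, choose $x_a$ within distance $\eps$ of a minimizer of $\max_j|\gamma_{\theta'}(H_j)-a_j|$ over $|\theta'|\leq R$, with all $x_a$ distinct. Put $\X=\{x_a\}$ and $D(p:x_a)=\sum_j(1_{H_j}(p)-a_j)^2$. A centroid $x_a$ of $P$ has $|a_j-P(H_j)|\leq\eps$ for all $j$. Its error is therefore $O(\eps)$ whenever $|\theta|\leq R$, with or without a fine rounding.
\end{remark}

\section{A matching divergence: The smoothed maximum norm\label{sec:upper}}

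The proof of Theorem~\ref{th:lower} suggests choosing the set $K$ of gradients to be nearly extremal in Eq.~\ref{eq:urysohn}. The $\ell_1$ ball is such a body, and it leads to the $\ell_\infty$ norm. Define
\begin{equation}
D_\infty(p:x)=\rho(p-x),\qquad
\rho(v)=\frac1\lambda\log\Big(\frac1d\sum_{i=1}^d\cosh\lambda v_i\Big),\qquad
\lambda=\frac12\sqrt{\log d}.
\end{equation}
Up to scaling, $\rho$ is the log-Laplace transform of the uniform law on the points $\pm e_i$. It is therefore smooth, strictly convex and coercive, and it vanishes only at $0$. Also $\|\nabla\rho\|_1\leq1$. Thus $D_\infty$ is integrable and satisfies U.

\begin{theorem}\label{th:upper}
Let $d\geq11$ and $\kappa=\eps'+d^{-1/4}<1$. Then
$$b_\eps(D_\infty)\leq46\sqrt{\frac{\kappa}{1-\kappa}}\sqrt{\frac d{\log d}}.$$
\end{theorem}

\begin{proof}
Let $x$ be the centroid of $(1-\eps)\gamma_\theta+\eps Q$. Stationarity gives $\|\E\nabla\rho(\theta-x+Z)\|_1\leq\eps'$. Put $a=\lambda(\theta-x)$. By symmetry, we may assume that all $a_i\geq0$. Summing the coordinates of the gradient, we get
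$$R(a):=\E\,\frac{V_+-V_-}{V_++V_-}\leq\eps',\qquad V_\pm=\sum_ie^{\pm(a_i+\lambda Z_i)}.$$

{\em No coordinate is large.} With probability at least $1-2/d$, all $\lambda|Z_i|\leq\log d$. If some $a_i\geq4\log d$, then on this event $V_+\geq d^3$ and $V_-\leq d^2$. Hence $R(a)\geq1-6/d\geq1-d^{-1/4}>\eps'$, which is impossible. So the truncated values $\bar a_i=\min(a_i,\frac14\log d)$ satisfy $a_i\leq16\bar a_i$. Since $R$ increases in each coordinate, $R(\bar a)\leq\eps'$.

{\em The sums concentrate.} From now on, form $V_\pm$ with $\bar a$ in place of $a$. For either sign,
$$\frac{\mathrm{Var}(V_\pm)}{(\E V_\pm)^2}\leq e^{\lambda^2}\,\frac{\max_ie^{\pm\bar a_i}}{\sum_ie^{\pm\bar a_i}}\leq d^{1/4}\cdot d^{-3/4}=d^{-1/2}.$$
Let $V=V_++V_-$ and $Y=(V_+-V_-)/V\in[-1,1]$. Then
$$\E(V_+-V_-)=\E(VY)\leq\E V\,\E Y+\E|V-\E V|\leq\kappa\,\E V.$$
That is, $\sum_i\sinh\bar a_i\leq\kappa\sum_i\cosh\bar a_i$. For $t\geq0$ we have $t^2/2\leq\cosh t-1\leq\sinh t$. It follows that $\sum_i\bar a_i^2\leq2\sum_i\sinh\bar a_i\leq2d\kappa/(1-\kappa)$. Therefore
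$$|\theta-x|^2\leq\frac{256}{\lambda^2}\sum_i\bar a_i^2\leq\frac{2048\,\kappa}{1-\kappa}\cdot\frac d{\log d}.$$
\end{proof}

Since $\eps'<1$ when $\eps<1/2$, Corollary~\ref{cor:exact} and Theorem~\ref{th:upper} together yield Eq.~\ref{eq:main}:

\begin{theorem}\label{th:main}
Fix $\eps\in(0,1/2)$. As $d\to\infty$, the infimum of $b_\eps(D)$ over all integrable divergences satisfying U is $\Theta(\sqrt{d/\log d})$.
\end{theorem}

\section{Nuisance parameters: From volumes to waists\label{sec:nuisance}}

A location is often fitted together with other quantities, such as a scale, a diagonal scatter matrix or a few principal directions. We now let the center $z$ range over an open subset of $\R^m$, with $m\geq d$. The location is read off by an arbitrary map $h:\R^m\to\R^d$. We make the following assumption on $D\geq0$ and the finite set $S$, denoted R:
\begin{itemize}
\item Each $D(p_j:\cdot)$ is $C^1$, and $\sum_jD(p_j:\cdot)$ has compact sublevel sets.
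\item Every positive weight vector $w$ has exactly one centroid $T(w)$.
\item At this centroid, the gradients $\nabla_zD(p_j:z)$, $j\leq N$, span $\R^m$.
\end{itemize}
Once again, only the global minimizer has to be unique.

\begin{theorem}\label{th:nuisance}
There is an absolute constant $c>0$ with the following property. Let $0<\eps<1$ and
$$r=\frac{c\,\eps\,d^{3/2}}{m\log m}.$$
Under assumption R, for every rounding $q$ and every map $h$, there are $\theta$ with $|\theta|\leq60r$ and a positive $u\in\Delta$ such that
$$\big|h\big(T((1-\eps)w(\theta)+\eps u)\big)-\theta\big|>r.$$
\end{theorem}

For fixed $\eps$ and $m=d^{1+o(1)}$, the bias is thus still at least $d^{1/2-o(1)}$.

\subsection{A waist inequality with a moving domain}

When $m>d$, the means $\theta$ trace only a $d$-dimensional surface in the body of gradients, so we can no longer compare volumes. Gromov's waist inequality~\cite{Gromov,Memarian} says that every continuous map from a Gaussian space to $\R^m$ has a large fiber. Klartag~\cite{Klartag} developed versions for convex bodies. These do not apply directly, because our convex body depends on the fiber that we are looking for. The next lemma finds the body and the fiber together. In it, $\gamma$ denotes the standard Gaussian measure on $\R^n$.

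\begin{lemma}\label{lem:waist}
Let $\Lambda$ be a finite-dimensional compact convex set, and let $T:\Lambda\to\R^m$ be continuous with convex fibers. Let $n>m$, and let the convex bodies $\Omega_w\subset\R^n$ depend continuously on $w\in\Lambda$. Let $P(w,\omega)\in\Lambda$ be continuous on $\{(w,\omega):\omega\in\Omega_w\}$. Then, for every $t>0$, there is $w\in\Lambda$ such that the set
$$\Sigma_w=\{\omega\in\Omega_w: T(P(w,\omega))=T(w)\}$$
satisfies
\begin{equation}\label{eq:waist}
\int_{\Omega_w}e^{-\dist(\omega,\Sigma_w)^2/2t^2}\,d\gamma(\omega)\geq\frac{\gamma(\Omega_w)}2\Big(\frac{t^2}{1+t^2}\Big)^{m/2}.
\end{equation}
\end{lemma}

Appendix~\ref{app:waist} proves the lemma.

\subsection{The bias bound}

We use the following estimates of Bizeul~\cite{Bizeul}. Let $K\subset\R^m$ be a convex body whose uniform distribution has mean zero and identity covariance. Let $\|\cdot\|_K$ be its gauge and $G$ a standard Gaussian vector in $\R^m$. Then
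\begin{equation}\label{eq:bizeul}
\E\|G\|_K\leq C\sqrt{\log m},\qquad\E\,h_K(G)\leq Cm\sqrt{\log m}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:nuisance}]
Let $u_0$ be the uniform weight vector and $\Lambda=\{w\in\Delta:w\geq\eps u_0/2\}$. The centroids of the vectors in $\Lambda$ lie in one compact sublevel set of $\sum_jD(p_j:\cdot)$. As in Lemma~\ref{lem:map}, $T$ is continuous on $\Lambda$ and has convex fibers.

{\em Normalization.} For $z\in T(\Lambda)$, put $\psi_z(w)=\sum_jw_j\nabla_zD(p_j:z)$. This map vanishes on the fiber of $z$. By assumption R, $\psi_z(\Delta)$ is a convex body. Center it, multiply it by the inverse square root of its covariance, and dilate it by $4C\sqrt{\log m}$. Composing $\psi_z$ with these operations gives an affine map $\phi_z$, continuous in $z$ and constant on the fiber of $z$. By Eq.~\ref{eq:bizeul} and Markov's inequality, $K_z=\phi_z(\Delta)$ satisfies
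$$\Pr(G\in\tfrac12K_z)\geq\tfrac12,\qquad\E\,h_{K_z}(G)\leq W:=4C^2m\log m.$$
For $\xi\in\frac12K_z\subset\mathrm{int}\,K_z$, let $u(z,\xi)$ be the vector of maximum entropy with $\phi_z(u)=\xi$. It has the form $u_j\propto\exp\inner\eta{\phi_z(e_j)}$, and it is continuous in $(z,\xi)$ by the implicit function theorem.

Set $\tau=\eps d/(2W)$ and $r=\tau\sqrt d/30$. Suppose that the conclusion fails for this $r$. We apply Lemma~\ref{lem:waist} with $n=d+m$, $z=T(w)$, and
\begin{align*}
\Omega_w&=\{y\in\R^d:|y|\leq2\sqrt d\}\times\tfrac12K_z,\\
P(w,(y,\xi))&=(1-\eps)\,\E\,q(\tau y+Z)+\tfrac\eps2u_0+\tfrac\eps2u(z,\xi).
\end{align*}
Note that $\gamma(\Omega_w)\geq\frac34\cdot\frac12$, and that $|\tau y|\leq60r$ on $\Omega_w$.

{\em Each $\Sigma_w$ lies on a small graph.} Let $(y,\xi)\in\Sigma_w$. By our supposition, $|h(z)-\tau y|\leq r$. So $y$ lies in a ball $B_z$ of radius $\sqrt d/30$. Since $\phi_z$ is constant on the fiber of $z$,
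$$\xi=g_z(y):=c_z-\frac{2(1-\eps)}\eps\,\E\,\phi_z(q(\tau y+Z)),$$
where the vector $c_z$ does not depend on $y$. Thus $\Sigma_w$ lies on the graph $\Gamma_z$ of $g_z$ over $B_z$.

Let $A=\E[\phi_z(q(\tau y+Z))Z^\top]$, and let $V:\R^d\to\R^m$ be the isometry in its polar decomposition. The sum of the singular values of $A$ is
$$\tr(V^\top A)\leq\E\,h_{K_z}(VZ)\leq\E\,h_{K_z}(G)\leq W.$$
The middle step is Jensen's inequality, since $G$ is distributed as $VZ$ plus an independent centered vector. The singular values $s_i$ of $\nabla g_z(y)$ therefore sum to at most $2\tau W/\eps=d$, and $\prod_i(1+s_i^2)^{1/2}\leq\prod_i(1+s_i)\leq2^d$. A $d$-ball of radius $R$ has volume at most $(2\pi eR^2/d)^{d/2}$. Hence
\begin{equation}\label{eq:area}
\vol_d(\Gamma_z)\leq(2\pi)^{d/2}\Big(\frac{2\sqrt e}{30}\Big)^d\leq\frac{(2\pi)^{d/2}}9.
\end{equation}

{\em Comparison.} The bodies $K_z$ are uniformly bounded, so the first two derivatives of $g_z$ are bounded uniformly in $y$ and $z$. Integration in normal coordinates around $\Gamma_z$ gives, uniformly in $z$ as $t\to0$,
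$$\int_{\R^{d+m}}e^{-\dist(\omega,\Gamma_z)^2/2t^2}\,d\omega=(2\pi t^2)^{m/2}\big(\vol_d(\Gamma_z)+o(1)\big).$$
The density of $\gamma$ is at most $(2\pi)^{-(d+m)/2}$. By Eq.~\ref{eq:area}, the left side of Eq.~\ref{eq:waist} is at most $(\frac19+o(1))t^m$ for every $w$. The right side is at least $(\frac3{16}-o(1))t^m$. For small $t$, this contradicts Lemma~\ref{lem:waist}.
\end{proof}

\section{Conclusion\label{sec:concl}}

Requiring unique centroids raises the best possible bias under a fixed fraction of outliers from a constant to $\Theta(\sqrt{d/\log d})$. No choice of generator, skew or conformal factor avoids this loss, because the lower bound uses only the continuity of the centroid and the convexity of its fibers. For smooth nondegenerate losses, a nearly linear number of nuisance parameters does not change the exponent. Two questions remain.

\begin{open}
What is the dependence on $\eps$ in Theorem~\ref{th:main}? For small fixed $\eps$, our bounds place the coefficient of $\sqrt{d/\log d}$ between $c\eps$ and $C\sqrt\eps$.
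\end{open}

\begin{open}
What is the least bias with $m=d^{1+\delta}$ parameters, for $0<\delta<1$? Does Theorem~\ref{th:nuisance} hold under uniqueness alone?
\end{open}

\appendices

\section{Proof: Unrounded Gaussians\label{app:exact}}

We prove Corollary~\ref{cor:exact}. Let $0<r<\eps'\sqrt d/U_d$. Choose $\eps_1<\eps$ and $\eta>0$ such that
$$r<\frac{\eps_1}{1-\eps_1}\frac{\sqrt d}{U_d},\qquad\frac{1-\eps_1}{1+2\eta}\geq1-\eps.$$
For $|\theta|\leq2r$, the measure $\gamma_\theta$ is dominated by the finite measure $\nu_*=\sum_ve^{|v|^2/2}\gamma_v$, where $v$ runs over $\{\pm2r\}^d$. Take a cube whose complement $C_N$ has $\nu_*(C_N)\leq\eta/2$. Divide the cube into small cubes $C_1,\dots,C_{N-1}$, on each of which $e^{\inner\theta p}$ varies by a factor of at most $1+\eta$ for all $|\theta|\leq2r$. Put
$$\nu_j=\gamma_0(\cdot\,|\,C_j)\quad(j<N),\qquad\nu_N=\tfrac12\delta_0+\tfrac12\nu_*(\cdot\,|\,C_N).$$
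Use the rounding $q(p)=((1+\eta)e_j+\eta e_N)/(1+2\eta)$ for $p\in C_j$. By construction, $\sum_jw_j(\theta)\nu_j\geq\gamma_\theta/(1+2\eta)$. Consequently, for $|\theta|\leq2r$ and $u\in\Delta$, the distribution
$$P_{\theta,u}=\sum_j\big((1-\eps_1)w_j(\theta)+\eps_1u_j\big)\nu_j$$
has the form $(1-\eps)\gamma_\theta+\eps Q$, and its average loss is finite.

By the uniform law of large numbers, there are finitely supported laws $\nu_j^n$ whose average losses converge to those of $\nu_j$, uniformly on compact subsets of $\X$. We keep the atom $\frac12\delta_0$ in $\nu_N^n$. The map $w\mapsto\text{centroid}(\sum_jw_j\nu_j^n)$ is continuous with convex fibers, by Lemma~\ref{lem:map}. Theorem~\ref{th:lower}, applied with $\eps_1$, gives $\theta_n$, $u_n$ and a centroid $x_n$ with $|\theta_n|\leq2r$ and $|x_n-\theta_n|>r$.

The optimal losses are bounded, and the weight of the point $0$ is bounded away from zero. So the $x_n$ lie in a compact sublevel set of $D(0:\cdot)$. Pass to a subsequence with $(\theta_n,u_n,x_n)\to(\theta,u,x)$. Then $x$ is a centroid of $P_{\theta,u}$ and $|x-\theta|\geq r$. Hence $b_\eps(D)\geq r$.\qed

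\section{Proof: The waist inequality with a moving domain\label{app:waist}}

We prove Lemma~\ref{lem:waist}. The convex partitions and the reduction to thin cells are Gromov's method~\cite{Gromov,Memarian,Klartag}. The new step is to solve for $w$ together with the partition, and then to use the convexity of the fibers.

{\em Partitions.} Take a full binary tree of depth $k$. Attach to each level an $(m+1)$-dimensional subspace of $\R^n$; these subspaces and $k$ are chosen below. Label each internal node $v$ by a unit vector $\sigma_v=(a_v,b_v)\in E\times\R$, where $E$ is the subspace of its level. The node sends $\{\inner{a_v}\omega+b_v\geq0\}$ to its left child and $\{\inner{a_v}\omega+b_v\leq0\}$ to its right child. The labelings form the manifold $\mathcal M=(\mathbb S^{m+1})^{2^k-1}$. A pair $(\sigma,w)\in\mathcal M\times\Lambda$ divides $\Omega_w$ into convex cells $C_1,\dots,C_{2^k}$. Their masses $\alpha_i=\gamma(C_i)/\gamma(\Omega_w)$ are continuous and sum to one.

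The automorphism group $\mathcal G$ of the tree has order $2^{2^k-1}$ and acts on $\mathcal M$. The swap at $v$ negates $\sigma_v$ and exchanges the two labeled subtrees of $v$. This action permutes the cells. It is free, because a nontrivial automorphism negates the label of a highest node at which it swaps.

{\em Centers.} When $\alpha_i>0$, let $\omega_i$ maximize
$$I_i(x)=\int_{C_i}e^{-|x-\omega|^2/2t^2}\,d\gamma(\omega).$$
The Hessian of $\log I_i$ is $t^{-4}\mathrm{Cov}-t^{-2}I$, where $\mathrm{Cov}$ is the covariance of the normalized integrand. The Brascamp--Lieb inequality~\cite{BL} gives $\mathrm{Cov}\preceq\frac{t^2}{1+t^2}I$, so the maximizer is unique. By stationarity, it is a weighted mean of points of $C_i$, and so $\omega_i\in C_i$. By uniqueness and boundedness, $\omega_i$ is continuous in $(\sigma,w)$ wherever $\alpha_i>0$.

Put $P_i=P(w,\omega_i)$ and $X_i=\alpha_i\,(1,T(P_i))\in\R^{m+1}$. Both $X_i$ and $\alpha_iP_i$ extend continuously by zero to the case $\alpha_i=0$.

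{\em Equalization.} For each internal node $v$, let $\Phi_v$ be the sum of the $X_i$ below its left child minus the sum below its right child. We claim that the map
$$\Phi(\sigma,w)=\Big((\Phi_v)_v,\ w-\sum_i\alpha_iP_i\Big)$$
has a zero. Let $\mathcal G$ act on the first component by the same sign changes and permutations as on the labels, and trivially on the second. Then $\Phi$ is equivariant. It is thus a section of a vector bundle over $(\mathcal M/\mathcal G)\times\Lambda$, whose rank equals the dimension of the base.

Identify the subspace of each level with $\R^{m+1}$, and fix $w_0$ in the relative interior of $\Lambda$. Consider the equivariant map
$$\Phi^0(\sigma,w)=\big((a_v)_v,\ w-w_0\big).$$
Its zeros are given by $w=w_0$ and $\sigma_v=(0,\pm1)$. They are nondegenerate, and there are $|\mathcal G|$ of them, so they form one orbit. For $s<1$, the section $(1-s)\Phi^0+s\Phi$ has no zero with $w\in\partial\Lambda$, because $(1-s)w_0+s\sum_i\alpha_iP_i$ is an interior point. If $\Phi$ had no zero, this homotopy would change the number of zeros modulo $2$ without any zero reaching the boundary. That is impossible, and the claim follows.

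At a zero of $\Phi$, all $X_i$ are equal. So all $\alpha_i=2^{-k}$, and all $P_i$ lie in one fiber of $T$. This fiber is convex, so it contains $w=\sum_i\alpha_iP_i$. Hence $\omega_i\in\Sigma_w$ for every $i$.

{\em Thin cells.} We now choose the subspaces so that, in any partition with equal masses, every cell lies within distance $t$ of an $m$-dimensional flat.

All $\Omega_w$ lie in one ball, on which the Gaussian density varies by a factor of at most some $\kappa$. Consider a cut of a convex body $C$ into two parts of equal mass, with normal in $E$. Each part has volume at least $\vol(C)/(2\kappa)$. Suppose that the cut divides the width of $C$ in the ratio $s:(1-s)$. The second part contains a homothetic copy of $C$ of ratio $1-s$, so the first has volume at most $ns\,\vol(C)$. Hence $s\geq\beta:=1/(2\kappa n)$, and likewise $1-s\geq\beta$.

Each part therefore contains a homothetic copy of $C$ of ratio $\beta$. The projections of the two parts onto $E$ have disjoint interiors. So each projection has at most $1-\beta^{m+1}$ times the volume of the projection of $C$.

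Take a finite family of $(m+1)$-dimensional subspaces such that every $(m+1)$-dimensional subspace projects onto one of them with Jacobian at least $1/2$. Use each member at sufficiently many levels. The projections of the final cells onto all members are then so small that no cell contains an $(m+1)$-dimensional ball of radius $t/n$. The John ellipsoid of a cell thus has at most $m$ semi-axes of length $t/n$ or more. Its $n$-fold dilate contains the cell, which gives the required flat.

{\em Summation.} Project $\gamma(\cdot\,|\,C_i)$ orthogonally onto the flat of $C_i$. By Pr\'ekopa's theorem, the image has a log-concave density with respect to the standard Gaussian measure of the flat. By Caffarelli's contraction theorem~\cite{Caffarelli}, it is the law of $f(G)$ for a $1$-Lipschitz map $f$ and a standard Gaussian vector $G\in\R^m$. Therefore
$$\frac{I_i(\omega_i)}{\gamma(C_i)}\geq\frac{I_i(f(0))}{\gamma(C_i)}\geq e^{-1/2}\,\E\,e^{-|G|^2/2t^2}\geq\frac12\Big(\frac{t^2}{1+t^2}\Big)^{m/2}.$$
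Since $\dist(\omega,\Sigma_w)\leq|\omega-\omega_i|$, summing over the cells gives Eq.~\ref{eq:waist}.\qed

\section{Total Jensen centroids: Two counterexamples\label{app:jensen}}

{\em Centroids need not be unique.} Take $F(x)=x^4/2$ and the points $\pm1$ with equal weights. The average Jensen divergence is $(7x^4-6x^2+7)/8$. It attains its minimum $5/7$ at the two points $\pm\sqrt{3/7}$. This contradicts the univariate uniqueness statement in the appendix of~\cite{NB}.

The average total Jensen divergence is even, continuous and coercive. It is at most $5/7$ at $\pm\sqrt{3/7}$, and it equals $\frac78\cdot\frac2{\sqrt5}>\frac57$ at $0$. So it also has at least two minimizers.

{\em The influence function need not be bounded.} On $\R^2$, take $F(u,v)=\sqrt{1+u^2}+v^2/2$. Place an inlier of weight $1$ at $0$ and an outlier of weight $\eps$ at $y=(R^2,R)$.

For $x=(u,v)$ we have $J(0:x)=j(u)+v^2/2$, where $j(0)=0$ and $j$ is strictly increasing in $|u|$. The chord slope is at most $1+|v|/2$ in absolute value. Hence $\tJ(0:\cdot)$ is bounded away from zero outside every neighborhood of $0$, and the centroid $x_\eps$ tends to $0$ as $\eps\to0$. Near $0$, we have $\nabla_x\tJ(0:x)=x+O(|x|^3)$. The influence function is therefore
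$$\lim_{\eps\to0}x_\eps/\eps=-\nabla_x\tJ(y:x)\big|_{x=0}.$$
At $x=0$ and as $R\to\infty$, we have $\nabla_xJ(y:x)=-2\nabla F(y/2)=(O(1),-R)$ and $J(y:x)=O(R^2)$. The chord slope satisfies $s\to3/2$ and $\nabla_xs=O(R^{-2})$. The norm of the influence function is thus asymptotic to $2R/\sqrt{13}$, which is unbounded.

\end{document}
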